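# Sharp Spectral Gaps and Additive Cost for Mixed Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Hamiltonian Monte Carlo (M-HMC) samples distributions with discrete and continuous variables by updating the discrete ones in the middle of a Hamiltonian trajectory. It is known to satisfy detailed balance. However, detailed balance gives no rate of convergence. In this paper, we prove a dimension-free bound on the spectral gap of M-HMC with a random travel time. Suppose the continuous marginal is log-concave with Poincaré constant $m$, the conditional log-probabilities of the discrete state are $\Lambda$-smooth, and the discrete update is reversible with gap $\rho$. Then travel time $m^{-1/2}$ and about $(1+\Lambda/m)/\rho$ discrete updates give a gap of order one, and neither order can be lowered in general. We prove a corresponding warm-start bound for the Metropolis-adjusted leapfrog algorithm, and a necessary and sufficient condition for a gap under arbitrary proposals. As applications, we find the order of the gap for log-concave isotropic Gaussian mixtures, and exhibit a model on which M-HMC is polynomially cheaper than HMC-within-Gibbs.

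## 1 Introduction

Hamiltonian Monte Carlo (HMC) owes its efficiency to long trajectories. For a log-concave target with Poincaré constant $m$, randomized HMC relaxes in travel time $m^{-1/2}$, while the Langevin diffusion needs time $m^{-1}$. Many statistical models also contain discrete variables, on which Hamiltonian dynamics cannot act.

One remedy is to sum the discrete variables out, which is often infeasible. A second is HMC-within-Gibbs (HwG), which discards the momentum at every discrete update. Zhou [1] introduced M-HMC, which keeps the momentum across these updates, and observed large gains in experiments. The main theorem of [1] is that M-HMC satisfies detailed balance. It leaves open whether the speed of HMC survives the random switching of the force, and how many discrete updates a trajectory should contain.

In this paper, we answer both questions. In Section 2, we review earlier work and show that, with enough discrete updates, M-HMC attains the rate known for HMC on the marginal distribution, which it never evaluates (Theorem 1). We then treat the leapfrog implementation (Theorem 2) and arbitrary proposals (Theorem 3). Section 3 gives examples with matching bounds and a separation from HwG, and Section 4 discusses limitations. Complete proofs are in the supplement.

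## 2 Convergence of M-HMC

The target is $\pi(x,q)\propto e^{-U(x,q)}$ on $\Omega\times\mathbb R^d$, where $\Omega$ is finite and each $U(x,\cdot)$ is smooth. Gradients are taken in $q$. Put $H=U+|p|^2/2$ and $\mu=\pi\otimes N(0,\mathrm{Id})$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, using the Frobenius norm for matrices. For a $\pi$-invariant kernel $P$, define
$$\mathcal E_P(f)=\langle f,(\mathrm{Id}-P)f\rangle,\qquad \operatorname{Gap}(P)=\inf_f\ \mathcal E_P(f)/\operatorname{Var}_\pi f .$$
Each step of $(\mathrm{Id}+P)/2$ contracts the $\chi^2$ divergence from $\pi$ by the factor $1-\operatorname{Gap}(P)/2$.

### 2.1 Review of convergence results for HMC and its mixed variants

For continuous targets and exact dynamics, [7] proved the accelerated $L^2$ rate of randomized HMC, and [8] proved acceleration in relative entropy. With leapfrog steps and a Metropolis–Hastings (MH) correction, [9] obtained gradient cost $\tilde O(\kappa^{1/2}d^{1/4})$ for Gaussians with condition number $\kappa$. For strongly log-concave targets and warm starts, [10] obtained $\tilde O(\sqrt{\kappa d}+\kappa_H^{1/2}d^{3/4})$, where $\kappa_H$ is the normalized Lipschitz constant of the Hessian. The dimension dependence is reduced to $d^{1/4}$ in [11], for a related sampler under a Frobenius-norm assumption. Purely discrete targets are studied in [6].

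For mixed targets, [2] extended detailed balance to general schedules of MH updates inside a trajectory. The closest convergence result we know is [3]. It proves geometric ergodicity, without an explicit rate, for a regime-switching Hamiltonian process and an unadjusted discretization of it. For within-Gibbs samplers, [4, 5] bound the gap below by the *product* of the exact Gibbs gap and the gap of the conditional sampler. We know of no earlier rate for the algorithms of [1, 2].

Our proofs use several known ideas:

- The test functions $p\cdot\nabla g$ come from hypocoercivity [12, 13, 7].
- The forward–backward martingale decomposition is due to Lyons and Zheng [14]; see [15] for discrete time.
- Lemma 1 is the path-reversal identity of [16], which also underlies [1].
- The last step of Theorem 2 is a weak Poincaré argument [17], as in [10].

The new ingredient is to apply the martingale decomposition to the discrete updates while the continuous variables move. This controls the noise in the force, the accumulated leapfrog error, and the distance the discrete state can travel.

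### 2.2 The framework

We study the *M-HMC* function of [1] with Laplace momentum. An iteration draws $p\sim N(0,\mathrm{Id})$. For each discrete site $i$ it independently draws a phase $\theta_i\sim\mathrm{Uniform}(0,\tau]$ and an energy $k_i\sim\mathrm{Exponential}(1)$. The clock of site $i$ *rings* at times $\theta_i,\theta_i+\tau,\dots$. Between rings, $x$ is fixed and $(q,p)$ moves under an integrator $I_s$. At a ring of site $i$, we draw $\tilde x\sim Q_i(\cdot|x)$, where $Q_i$ may depend on $q$, and compute
$$\Delta E=\log\frac{\pi(x,q)Q_i(\tilde x|x)}{\pi(\tilde x,q)Q_i(x|\tilde x)} .$$
If $k_i>\Delta E$, we set $x\leftarrow\tilde x$ and $k_i\leftarrow k_i-\Delta E$.

Let $Z_t=(x_t,q_t,p_t)$ be the state after travel time $t$, and let $W_t$ be the total change of $H$ caused by the integrator. The endpoint is accepted with probability $\min\{1,e^{-W_t}\}$. By [1], the resulting kernel $P_t$ on $(x,q)$ is $\pi$-reversible. A fixed travel time can resonate with the dynamics, even for a Gaussian, so we consider
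$$\bar P_T=\frac1T\int_0^TP_t\,dt .$$

In Sections 2.3 and 2.4, we regard $x$ as one site and take a proposal $Q$ that is reversible for $\pi(\cdot|q)$, so that $\Delta E=0$. Examples are the Gibbs proposal and any fixed number of random-scan Gibbs or MH updates of the coordinates of $x$.

Let $e^{-V(q)}=\sum_xe^{-U(x,q)}$ and $\ell=U-V=-\log\pi(x|q)$. We assume:

- **(A1)** There are $m>0$ and $K\ge0$ such that $m\operatorname{Var}_\pi g\le\|\nabla g\|^2$ for all $g=g(q)$, and $\nabla^2V\succeq-K\,\mathrm{Id}$.
- **(A2)** $|\nabla^2\ell|_{\rm op}\le\Lambda$.
- **(A3)** For every $q$, the kernel $Q$ has spectral gap at least $\rho\in(0,1]$ with respect to $\pi(\cdot|q)$.

The constant $\Lambda$ bounds the Fisher information that $x$ carries about $q$. Terms of $U$ that do not involve $x$ do not affect it, however stiff they are.

### 2.3 M-HMC converges at the rate of HMC on the marginal

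**Theorem 1 (Spectral Gap).** *Assume (A1)–(A3). Let the integrator be the exact flow, and let $T=n\tau$ for an integer $n\ge1$. Then*
$$\frac1{\operatorname{Gap}(\bar P_T)}\le528\left[1+\frac Km+\frac1{mT^2}+\frac{1+\Lambda/m}{n\rho}+\frac{\tau^2\Lambda(\Lambda+m+K)}m\right].\tag1$$

*Proof Sketch.* A function $f$ with small Dirichlet form is nearly constant along trajectories. We correlate $f(Z_0)$ with the time derivative of $p\cdot\nabla g(q)$, a quantity that does not jump at rings. This bounds $\mathbb E[f|q]$, up to an error from the force $\nabla\ell$. Summed over the rings, that error is a forward martingale plus a backward martingale. The first is orthogonal to $f(Z_0)$ and the second to $f(Z_T)$, which is close to $f(Z_0)$. The same decomposition bounds $f-\mathbb E[f|q]$. $\square$

With $T=(m+K)^{-1/2}$ and $n=\lceil(1+\Lambda/(m+K))/\rho\rceil$, the bracket in (1) is at most $4(1+K/m)$. The rate per unit travel time is then at least of order $m/\sqrt{m+K}$, which is the order obtained in [7] for HMC run directly on $V$. If $K=0$, the gap is bounded below by a universal constant.

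The last term of (1) can be made arbitrarily small without more calls to $Q$. It suffices to refine the clock and use
$$Q_a=(1-a)\,\mathrm{Id}+aQ,$$
which has gap at least $a\rho$, while keeping $an$ fixed.

The next result limits the gap from above.

**Proposition 1.** *In the setting of Theorem 1, let $m$ be the best constant in (A1). Then $\operatorname{Gap}(\bar P_T)\le mT^2/6$. If $|\Omega|\ge2$ and $Q$ is positive semidefinite, then also*
$$\operatorname{Gap}(\bar P_T)\le n\gamma,\qquad\gamma=\inf_{f=f(x)}\mathcal E_Q(f)/\operatorname{Var}_\pi f .$$

Here $\gamma$ is the gap of the chain on $\Omega$ that alternates an exact draw of $q$ given $x$ with one update by $Q$. So, for such proposals, keeping the momentum saves at most a constant factor in discrete updates over that ideal sampler. The gain is in travel time, and hence in gradient evaluations.

### 2.4 The leapfrog implementation

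Now let $I_s$ be one leapfrog step of size $s$. We add one assumption:

- **(A4)** $|\nabla^2U|_{\rm op}\le L$ for some $L\ge\max\{m,\Lambda\}$, and each $\nabla^2U(x,\cdot)$ is $L_H$-Lipschitz in operator norm.

Put $\kappa=L/m$ and $\kappa_H=L_H/m^{3/2}$.

**Theorem 2 (Leapfrog Mixing).** *There are universal constants $C_0,C_1,C_2$ with the following property. Assume (A1)–(A4) with $K=0$. Let $\beta\ge1$, $\varepsilon\in(0,1/2]$ and $n=C_0(1+\Lambda/m)/\rho$. Let $N$ be a positive integer with*
$$N\ge C_1\log\Big(\frac{N\beta}\varepsilon\Big)\Big[n+d^{1/4}\big(\kappa^{1/2}+\kappa^{1/4}n^{1/2}\big)+d^{3/4}\kappa_H^{1/2}\Big].\tag2$$
*Set $T=m^{-1/2}$ and $\tau=T/N$, and use the proposal $Q_a$ with $a=n/N$. Let $P=\frac12\mathrm{Id}+\frac14\bar P_\tau+\frac14\bar P_T$. Then, for every initial law $\nu\le\beta\pi$,*
$$\chi^2(\nu P^k\,|\,\pi)\le\varepsilon\qquad\text{for all }k\ge C_2\log(\beta/\varepsilon).$$

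*Proof Sketch.* Without discrete updates, the leading leapfrog energy errors telescope. The updates leave a sum of jumps, which is a forward martingale minus a backward martingale and so grows only like $\sqrt n$. Hence $W_t$ stays small with very high probability. On that event we adapt the proof of Theorem 1 to the numerical trajectory. $\square$

An iteration takes at most $N+1$ leapfrog steps and, on average, at most $n$ calls to $Q$. In fixed dimension the total cost is
$$\tilde O\big(\sqrt\kappa+\sqrt{\kappa_H}+(1+\Lambda/m)/\rho\big),$$
the *sum* of a continuous cost and a discrete cost.

### 2.5 Arbitrary proposals

We return to the general sampler of Section 2.2, with any number of clocks and with energies $k_i$ that persist along the trajectory. Let $\hat Q_i$ be the ordinary MH kernel with proposal $Q_i$.

**Theorem 3 (Criterion for a Gap).** *Suppose $\nabla^2U$ is bounded below and the integrator is the exact flow. For any proposals and any $T,\tau>0$, we have $\operatorname{Gap}(\bar P_T)>0$ if and only if there is $C<\infty$ such that*
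$$\operatorname{Var}_\pi f\le C\Big(\|\nabla f\|^2+\sum_i\mathcal E_{\hat Q_i}(f)\Big)\quad\text{whenever }f,\nabla f\in L^2(\pi).\tag3$$
*Inequality (3) holds if every $\pi(\cdot|x)$ satisfies a Poincaré inequality and $\Omega$ is connected by moves that the $\hat Q_i$ make with positive probability under $\pi$.*

The three model classes of [1] are Gaussian mixtures, variable selection in logistic regression, and correlated topic models. In all of them $U(x,\cdot)$ is strongly convex, so Theorem 3 gives a gap for all proposals that connect $\Omega$ in this sense.

## 3 Examples

In this section $Q$ is the Gibbs proposal, and $\asymp$ hides universal constants.

### 3.1 Gaussian mixture models

Let $\pi(x,q)=\phi_xN(q\,|\,b_x,\mathrm{Id})$, with at least two components and a log-concave marginal. Let $m$ be the best Poincaré constant, so $m\le1$. We have $\nabla^2\ell=\operatorname{Cov}(b_x|q)=\mathrm{Id}-\nabla^2V$, so $\Lambda=1$ is admissible.

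For the Gibbs proposal, $1-\gamma$ is the squared maximal correlation of $x$ and $q$, which is symmetric in the two variables. The Gaussian Poincaré inequality therefore gives
$$\gamma=\inf_{g=g(q)}\mathbb E\operatorname{Var}(g|x)/\operatorname{Var}g\le m .$$
Now use the exact flow and the proposal $Q_a$, $0<a\le1$. Theorem 1 and Proposition 1 give
$$\frac1{\operatorname{Gap}(\bar P_T)}\asymp1+\frac1{mT^2}+\frac1{anm}\qquad\text{whenever }\tau\le\max\{\sqrt m,1/T\}.$$
This holds for every such mixture, in every dimension.

### 3.2 A logistic latent variable model

The following model is adapted from a benchmark in [18, 2]. For $\kappa\ge2$ and an integer $1\le J\le\kappa$, let $q=(u,u')$ with
$$q\sim N\big(0,\operatorname{diag}(1,1/\kappa)\big),\qquad x\,|\,q\sim\mathrm{Binomial}(J,s(u)),\qquad s(u)=\frac1{1+e^{-u}} .$$
We can take $m=\rho=1$, $K=0$, $\Lambda=J/4$, $L=\kappa$ and $L_H=J$. For the proposal $Q_a$, the test function $x/J$ gives $\gamma\le a/(4J\operatorname{Var}s(u))$. So for the exact flow and $\tau\le1/J$,
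$$1/\operatorname{Gap}(\bar P_T)\asymp1+T^{-2}+J/(an).$$
Thus the term $(1+\Lambda/m)/(n\rho)$ in (1) has the right dependence on $\Lambda/m$, $n$ and $\rho$.

By Theorem 2, M-HMC mixes from a warm start in $\tilde O(\sqrt\kappa+J)$ leapfrog steps. HwG with the same mass matrix needs a product.

**Proposition 2.** *In this model, let HwG alternate a Gibbs update of $x$ with an MH-adjusted trajectory of $k$ leapfrog steps of size $h$. Let $(h,k)$ be drawn afresh at each iteration from any fixed law supported in the stability range $h\le2/\sqrt\kappa$. There are a universal $c>0$ and an initial law $\nu\le\frac32\pi$ from which reaching $\chi^2\le c$ takes at least $c\sqrt{\kappa J}$ leapfrog steps in expectation.*

For $J=\lceil\sqrt\kappa\rceil$, M-HMC costs $\tilde O(\kappa^{1/2})$ and HwG costs at least $c\kappa^{3/4}$.

## 4 Discussion and Conclusions

Our results strengthen the detailed balance theorem of [1] in three ways. (1) M-HMC has an explicit dimension-free gap, with sharp requirements on the travel time and the number of discrete updates. (2) The leapfrog algorithm has an additive cost in fixed dimension, and can be polynomially cheaper than HwG. (3) For arbitrary proposals, a gap is equivalent to a Poincaré inequality.

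The explicit rates need a single clock, a reversible proposal, and a conditional gap that is uniform in $q$. For several clocks or persistent energies, we obtain only the qualitative Theorem 3. Theorem 2 needs a log-concave marginal and a warm start. We do not claim that the terms in $K$ and $\tau$ in (1), or the dimension dependence in (2), are optimal.

## Broader Impact

This work is theoretical. Its bounds may help in tuning M-HMC, provided their assumptions are checked for the model at hand.

---

# Supplement

## S1 Trajectories and notation

Except in Section S4, M-HMC has one clock, with phase $\theta$ and ring times $t_j=\theta+(j-1)\tau$. We start from $Z_0\sim\mu$. Write $Z_j^-$ and $Z_j^+=Z_{t_j}$ for the states just before and after ring $j$. Then $Z_{t_j+s}=I_s(Z_j^+)$ for $0\le s<\tau$, so the endpoints for all travel times lie on one path. The exact flow is denoted by $\Phi_s$. It exists for all time, because a lower bound on $\nabla^2U$ and conservation of $H$ give $|\dot q|=O(1+|q|)$.

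For $\psi\in L^2(\pi)$, put
$$S_t(\psi)=\sum_{t_j\le t}[\psi(Z_j^-)+\psi(Z_j^+)],$$
$$F_t(\psi)=\sum_{t_j\le t}[\psi(Z_j^+)-Q\psi(Z_j^-)],\qquad B_t(\psi)=\sum_{t_j\le t}[\psi(Z_j^-)-Q\psi(Z_j^+)].$$
The terms of $F_t$ are martingale differences, and $B_t$ is the same sum for the path read backwards. If $Z_j^-\sim\mu$, the $j$th term of $F_t$ has second moment $\langle\psi,(\mathrm{Id}-Q^2)\psi\rangle$. Adding and subtracting gives
$$F_t(\psi)+B_t(\psi)=S_t\big((\mathrm{Id}-Q)\psi\big),\tag4$$
$$F_t(\psi)-B_t(\psi)=\sum_{t_j\le t}\big[(\mathrm{Id}+Q)\psi(Z_j^+)-(\mathrm{Id}+Q)\psi(Z_j^-)\big].\tag5$$
If $\mathbb E[w|q]=0$, then by (A3) we can solve $(\mathrm{Id}-Q)\psi=w$, and
$$\langle\psi,(\mathrm{Id}-Q^2)\psi\rangle\le2\|w\|^2/\rho.\tag6$$

Let $\sigma(t)=((t-\theta)\bmod\tau)-\tau/2$. It has slope one and jumps from $\tau/2$ to $-\tau/2$ at each ring. Differentiating $\sigma(t)w(Z_t)$ gives, for $w(x,q)$ smooth in $q$,
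$$\int_0^tw(Z_s)\,ds=\frac\tau2S_t(w)+\sigma(t)w(Z_t)-\sigma(0)w(Z_0)-\int_0^t\sigma(s)\,\dot q_s\cdot\nabla w(Z_s)\,ds.\tag7$$

Put $\xi=\nabla\ell$. For $g\in C_c^\infty(\mathbb R^d)$, define
$$\mathcal Lg=-\operatorname{tr}\nabla^2g+\nabla V\cdot\nabla g,\qquad v=p\cdot\nabla g,$$
$$Y=p^\top\nabla^2g\,p-\operatorname{tr}\nabla^2g,\qquad w_g=\xi\cdot\nabla g.$$
The function $v$ does not jump at rings, and along the exact flow
$$\dot v=p^\top\nabla^2g\,p-\nabla U\cdot\nabla g=Y-\mathcal Lg-w_g.\tag8$$
For $f\in L^2(\pi)$ with mean zero, write $\bar f=\mathbb E[f|q]$ and $f^\perp=f-\bar f$. Averaging over $p$ shows that $\langle f,v\rangle=\langle f,Y\rangle=0$.

## S2 Proof of Theorem 1

### S2.1 Proof of the theorem

Fix $f$ with mean zero, and let $\mathcal E=\mathcal E_{\bar P_T}(f)$. Here $W_t=0$, and given $\theta$, every $Z_t$ and $Z_j^\pm$ has law $\mu$.

**Variation of $f$ along a trajectory.** Let $\delta(t)=\|f(Z_t)-f(Z_0)\|$ and $\delta_*=\sup_{t\le T}\delta(t)$. Then $\mathcal E=\frac1{2T}\int_0^T\delta(t)^2dt$. The phase is uniform, so $(Z_t)$ is stationary and $\delta(t)\le\delta(s)+\delta(|t-s|)$. Averaging over $s\in[0,T]$ gives $\delta(t)\le(\sqrt2+2)\sqrt{\mathcal E}$. Hence
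$$\delta_*^2\le12\,\mathcal E.\tag9$$
For fixed $t\le T$, the state $Z_t$ is independent of $\theta$. Replacing $f(Z_0)$ by $f(Z_t)$ therefore gives, for $\Psi\in L^2(\mu)$ and bounded $c=c(\theta)$,
$$\big|\mathbb E[c\,f(Z_0)\Psi(Z_t)]-\mathbb E[c]\,\langle f,\Psi\rangle\big|\le\delta(t)\,\|c\|\,\|\Psi\|.\tag{10}$$

**Sums over rings.** Let $\mathbb E[w|q]=0$, and take $\psi$ as in (6). There are $n$ rings in $[0,T]$, and $S_T(w)=F_T(\psi)+B_T(\psi)$ by (4). The martingale property gives $\mathbb E[f(Z_0)F_T]=0$. By Lemma 1 below, also $\mathbb E[f(Z_T)B_T]=0$ and $\|B_T\|^2\le2n\|w\|^2/\rho$. Therefore
$$|\mathbb E[f(Z_0)S_T(w)]|=|\mathbb E[(f(Z_0)-f(Z_T))B_T]|\le\delta_*\sqrt{2n/\rho}\,\|w\|.\tag{11}$$

**Bound on $\bar f$.** Take $g\in C_c^\infty$ with $\|\mathcal Lg\|=1$. By (8),
$$\int_0^T(\mathcal Lg-Y)(Z_t)\,dt=v(Z_0)-v(Z_T)-\int_0^Tw_g(Z_t)\,dt .$$
Expand the last integral by (7), multiply by $f(Z_0)/T$, and take expectations. For each $t$, the variable $\sigma(t)$ has mean zero and norm $\tau/\sqrt{12}$. So (10) and (11) give
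$$|\langle f,\mathcal Lg\rangle|\le\delta_*\left[\|\mathcal Lg-Y\|+\frac{\|\nabla g\|}T+\Big(\frac1{\sqrt{2n\rho}}+\frac1{\sqrt{12}\,n}\Big)\|w_g\|+\frac{\tau\|\nabla w_g\|}{\sqrt{12}}\right].$$
The coefficient of $\|w_g\|$ is at most $(n\rho)^{-1/2}$. By the density statement and the bounds in Lemma 2,
$$\|\bar f\|^2\le4\delta_*^2\left[3+\frac{2K}m+\frac1{mT^2}+\frac\Lambda{mn\rho}+\frac{\tau^2\Lambda(\Lambda+m+K)}{6m}\right].\tag{12}$$

**Bound on $f^\perp$.** For $s\le\tau/2$, no ring occurs by time $s$ with probability at least $1/2$, independently of $Z_0$. Hence $\|f\circ\Phi_s-f\|\le\sqrt2\,\delta_*$. Composing two such flows gives the bound $2\sqrt2\,\delta_*$ for all $s\le\tau$.

Now $Z_j^-=\Phi_\theta(Z_{(j-1)\tau})$ and $Z_{j\tau}=\Phi_{\tau-\theta}(Z_j^+)$. So $\|f(Z_j^\pm)-f(Z_0)\|\le4\delta_*$, and
$$\mathbb E[f(Z_0)S_T(f^\perp)]\ge2n\big(\|f^\perp\|^2-4\delta_*\|f^\perp\|\big).$$
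Comparison with (11) gives $\|f^\perp\|\le\delta_*(4+(2n\rho)^{-1/2})$, so $\|f^\perp\|^2\le\delta_*^2(32+1/(n\rho))$.

Adding (12) shows that $\|f\|^2$ is at most $44\delta_*^2$ times the bracket in (1). With (9), this proves the theorem. $\square$

### S2.2 Useful lemmas

**Lemma 1 (Reversal).** *Let $I_s$ be the exact flow or one leapfrog step, and fix $\theta$ and $t$. Then $\tilde{\mathbb P}_t=e^{-W_t}\mathbb P$ is a probability measure under which $Z_t\sim\mu$. Under $\tilde{\mathbb P}_t$, the endpoints of the segments, read backwards with negated momenta, are those of an M-HMC path started from $\mu$ with ring times $t-t_j$. Its energy error is $W_{t_j}-W_t$ at time $t-t_j$, and $-W_t$ at time $t$. If $t$ is a ring time, the same holds for the path stopped just before that ring.*

*Proof.* Fix the successive discrete states $x^{(0)},\dots,x^{(k)}$. The map $(q_0,p_0)\mapsto(q_t,p_t)$ is a volume-preserving bijection. It is inverted by running the segments in reverse order with negated momentum. By definition,
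$$W_t=H(Z_t)-H(Z_0)-\sum_j\big[U(x^{(j)},q_{t_j})-U(x^{(j-1)},q_{t_j})\big].$$
Reversibility of $Q$ at each $q_{t_j}$ then gives
$$e^{-W_t}e^{-H(Z_0)}\prod_jQ(x^{(j)}|x^{(j-1)})=e^{-H(Z_t)}\prod_jQ(x^{(j-1)}|x^{(j)}).$$
Up to the normalizing constant of $\mu$, the right side is the density of the reversed path. Reversing a segment negates its energy error. $\square$

**Lemma 2 (Test functions).** *Assume (A1) and (A2). The functions $\mathcal Lg$, $g\in C_c^\infty$, are dense among the square-integrable functions of $q$ with mean zero. If $\|\mathcal Lg\|=1$, then $\mathbb E[w_g|q]=0$ and*
$$\|\nabla g\|^2\le\frac1m,\qquad\|\nabla^2g\|^2\le1+\frac Km,\qquad\|\mathcal Lg-Y\|^2\le3+\frac{2K}m,$$
$$\|w_g\|^2\le\frac\Lambda m,\qquad\|\nabla w_g\|^2\le\frac{2\Lambda(\Lambda+m+K)}m .$$
*If also $K=0$ and (A4) holds, then $\|\nabla^2U\,\nabla g\|\le\sqrt L+\Lambda/\sqrt m$.*

*Proof.* For smooth $V$, the operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(e^{-V}dq)$ [19, Section 3.2]. Its kernel consists of the constants, which gives density.

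Since $\|\nabla g\|^2=\langle g-\mathbb Eg,\mathcal Lg\rangle\le m^{-1/2}\|\nabla g\|$, the first bound holds. The second follows from the integrated Bochner identity
$$\|\mathcal Lg\|^2=\|\nabla^2g\|^2+\mathbb E[\nabla g^\top\nabla^2V\,\nabla g].\tag{13}$$
The third follows from $\mathbb E[Y|x,q]=0$ and $\|Y\|^2=2\|\nabla^2g\|^2$.

Differentiating $\sum_xe^{-\ell}=1$ twice gives $\mathbb E[\xi|q]=0$ and $\mathbb E[\xi\xi^\top|q]=\mathbb E[\nabla^2\ell|q]\preceq\Lambda\,\mathrm{Id}$. Together with $\nabla w_g=\nabla^2\ell\,\nabla g+\nabla^2g\,\xi$, this proves the claims about $w_g$.

Finally, if $K=0$ and (A4) holds, then $0\preceq\nabla^2V=\mathbb E[\nabla^2U-\xi\xi^\top|q]\preceq L\,\mathrm{Id}$. So (13) gives $\|\nabla^2V\,\nabla g\|^2\le L$. Now use $\nabla^2U=\nabla^2V+\nabla^2\ell$. $\square$

## S3 Proof of Theorem 2

### S3.1 Proof of the theorem

Rescale space and time so that $m=T=1$ and $\tau=1/N$. Then $L=\kappa\ge1$ and $L_H=\kappa_H$. Formulas (4)–(7) and Lemma 1 apply with $Q_a$ and $a\rho$ in place of $Q$ and $\rho$.

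Let $\eta\le1/2$ be a small universal constant, to be fixed below. Constants written $C$ or $O(\cdot)$ are universal and do not depend on $\eta$. Put $C_0=\eta^{-2}$ and $\iota=\log(C_3N\beta^2/\varepsilon)$, where $C_3\ge e$ is also fixed below. If $C_1$ is large enough in terms of $\eta$ and $C_3$, then (2) implies
$$a=n\tau\le\eta^2,\qquad\iota^2\tau^2\big[\sqrt d\,(L+n\sqrt L)+L_Hd^{3/2}\big]\le\eta.\tag{14}$$
Note that $n\ge1+\Lambda$ and $N\ge2$.

Lemma 3 defines a set $\mathcal G$ of typical states. Lemma 5 provides an event $E$ on which every segment starts in $\mathcal G$ and $\sup_{t\le1}|W_t|\le C\eta\le1/2$. It also gives
$$\mathbb E[1_{E^c}e^{-W_t}\,|\,\theta]\le4\zeta,\qquad\zeta=CNe^{-\iota}.$$
Write $\|X\|_E=\|1_EX\|$. Fix a bounded $f$ with mean zero, and set
$$\vartheta=\sqrt{\mathcal E_P(f)}+\eta\|f\|+\sqrt\zeta\,\|f\|_\infty .$$
We will show that $\|f\|\le C\vartheta$.

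**Approximate stationarity.** Let $Z$ be any of the states $Z_t$ or $Z_j^\pm$, and let $W$ be the energy error at that time. By Lemma 1, $\mathbb E[e^{-W}\Psi(Z)]=\int\Psi\,d\mu$. It follows that
$$\|\Psi(Z)\|_E\le C\|\Psi\|,\qquad\big|\mathbb E[1_E(f\Psi)(Z)]-\langle f,\Psi\rangle\big|\le C\vartheta\|\Psi\|.\tag{15}$$
For the second bound, write the difference as
$$\mathbb E[1_E(1-e^{-W})(f\Psi)(Z)]-\mathbb E[1_{E^c}e^{-W}(f\Psi)(Z)]$$
and apply Cauchy–Schwarz to each term.

On $E$, every endpoint is accepted with probability at least $1/e$. A trajectory of length $s\le\tau/2$ has no ring with probability at least $1/2$. If it starts in $\mathcal G$, it is then accepted with probability at least $1/e$, by Lemma 4(i). The components $\bar P_T$ and $\bar P_\tau$ of $P$ thus give, respectively,
$$\int_0^1\|f(Z_t)-f(Z_0)\|_E^2\,dt\le C\mathcal E_P(f),\qquad\frac1\tau\int_0^{\tau/2}\|1_{\mathcal G}(f\circ I_s-f)\|^2ds\le C\mathcal E_P(f).\tag{16}$$

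**Sums over rings.** Let $\mathbb E[w|q]=0$, take $\psi$ as in (6), and condition on $\theta$. Multiply the $j$th term of $F_t(\psi)$ by the predictable indicator $1\{W_{t_j}\le1\}$. This changes nothing on $E$. The new terms are martingale differences, and by Lemma 1 and (6) their second moments are at most $2e\|w\|^2/(a\rho)$. Hence $\|F_t\|_E^2\le CN\|w\|^2/(a\rho)$.

The same argument applies to $B_t$ under $\tilde{\mathbb P}_t$, with indicators $1\{W_{t_j}-W_t\le1\}$. On $E$ these equal one, and $\mathbb P\le e\,\tilde{\mathbb P}_t$ there. So by (4), for $t\le1$,
$$\tau\|S_t(w)\|_E\le\frac{C\|w\|}{\sqrt{n\rho}}=\frac{C\eta\|w\|}{\sqrt{1+\Lambda}}.\tag{17}$$

**Bound on $\bar f$.** Take $g\in C_c^\infty$ with $\|\mathcal Lg\|=1$. Along the numerical path, $\dot v=\dot p\cdot\nabla g+p^\top\nabla^2g\,\dot q$. By Lemma 4(iii), on $E$ we have $\dot v=Y-\mathcal Lg-w_g+r_t$, where
$$|r_t|\le C\big(\tau^2\sqrt{Ld\iota}\,|\nabla^2U\,\nabla g|+\eta|\nabla g|+\eta|\nabla^2g\,p|\big)(Z_t).$$
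Lemma 2, (14) and (15) give $\|r_t\|_E\le C\eta$.

Next apply (7) to $w_g$. The ring sum has $\|\cdot\|_E$-norm $O(\eta)$ by (17) and Lemma 2. Since $\dot q=p+O(\eta)$ on $E$, the other terms have norm at most
$$C\tau(\|w_g\|+\|\nabla w_g\|)\le C\tau(1+\Lambda)\le C\eta .$$
Therefore, for every $t\le1$,
$$\int_0^t(\mathcal Lg-Y)(Z_s)\,ds=v(Z_0)-v(Z_t)+R_t,\qquad\|R_t\|_E\le C\eta .$$
Multiply by $1_Ef(Z_0)$, take expectations, and integrate over $t\in[0,1]$. By (15) and the first bound in (16), the left side becomes $\frac12\langle f,\mathcal Lg\rangle+O(\vartheta)$ and the right side becomes $O(\vartheta)$. By density, $\|\bar f\|\le C\vartheta$.

**Bound on $f^\perp$.** For $j\le N-1$ and $s\le\tau/2$,
$$f(Z_j^+)-f(Z_0)=[f(Z_{t_j+s})-f(Z_0)]-(f\circ I_s-f)(Z_j^+).$$
The intervals $[t_j,t_j+\tau/2]$ are disjoint subsets of $[0,1]$ of total length at least $1/4$, and $Z_j^+\in\mathcal G$ on $E$. Averaging over $j$ and $s$, and using (15) and (16), gives
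$$\frac1{N-1}\sum_{j=1}^{N-1}\|f(Z_j^+)-f(Z_0)\|_E^2\le C\vartheta^2 .$$
The same bound holds for $Z_j^-$, because Lemma 1 gives
$$\|f(Z_j^+)-f(Z_j^-)\|_E^2\le2e\,\mathcal E_{Q_a}(f)\le4e\,\eta^2\|f\|^2 .$$
With (15), we obtain
$$\frac{\mathbb E[1_Ef(Z_0)S_{1-\tau}(f^\perp)]}{2(N-1)}=\|f^\perp\|^2+O(\vartheta\|f^\perp\|).$$
By (17), the left side is $O(\eta\|f\|\|f^\perp\|)$. Hence $\|f^\perp\|\le C\vartheta$.

**Mixing.** We have shown that $\|f\|\le C\vartheta$. Fix $\eta$ small enough to absorb the term $\eta\|f\|$. Then, for a universal $C_*\ge1$,
$$\|f\|^2\le C_*\big(\mathcal E_P(f)+\zeta\|f\|_\infty^2\big).$$
Apply this to $f_k=P^k(d\nu/d\pi-1)$, which satisfies $\|f_k\|_\infty\le\beta$ and $\|f_0\|^2\le\beta$. The kernel $P$ is reversible and lazy, so
$$\|f_{k+1}\|^2\le\langle f_k,Pf_k\rangle\le(1-1/C_*)\|f_k\|^2+\zeta\beta^2 .$$
Thus $\chi^2(\nu P^k|\pi)=\|f_k\|^2\le\beta e^{-k/C_*}+C_*\zeta\beta^2$. Choosing $C_2$ and $C_3$ large makes each term at most $\varepsilon/2$. $\square$

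### S3.2 Useful lemmas

We keep the assumptions of Section S3.1, including (14). Define
$$\varphi=|\nabla U|^2-\operatorname{tr}\nabla^2U,$$
$$\varphi_1=\varphi-\big(|\nabla V|^2-\operatorname{tr}\nabla^2V\big)=\xi\cdot\nabla V+(\xi\cdot\nabla U-\operatorname{div}\xi).$$
Their difference depends only on $q$, so they have the same jumps at rings.

**Lemma 3 (Typical states).** *For a suitable universal $c$, the set $\mathcal G$ on which*
$$|p|\le c\sqrt{d\iota},\qquad|\nabla U|\le c\sqrt{Ld\iota},\qquad|p^\top\nabla^2U\,\nabla U|\le c\,\iota L^{3/2}\sqrt d,$$
$$|\varphi|\le c\,\iota L\sqrt d,\qquad|\varphi_1|\le A:=c\,\iota\sqrt{L\Lambda d}$$
*satisfies $\mu(\mathcal G^c)\le Ce^{-\iota}$.*

*Proof.* Let $(X,\lambda)$ be $(p,1)$, $(\nabla U,L)$ or $(\xi,\Lambda)$. If $\Lambda=0$, then $\xi=0$ and the last case is not needed. In each case
$$\mathbb Ee^{y\cdot X}\le e^{\lambda|y|^2/2}\qquad(y\in\mathbb R^d).$$
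For $\nabla U$, insert the Taylor bound for $U(x,q-y)$ into $\int e^{-U(x,q-y)}dq=\int e^{-U(x,q)}dq$. For $\xi$, insert the Taylor bound for $\ell$ into $\sum_xe^{-\ell(x,q-y)}=1$, which proves the inequality even conditionally on $q$.

Averaging over $y\sim N(0,\mathrm{Id}/(2\lambda))$ gives $\mathbb Ee^{|X|^2/(4\lambda)}\le2^{d/2}$. So $|X|^2\le8\lambda d\iota$ except with probability $e^{-\iota}$. Conditional sub-Gaussian tail bounds also give, except with probability $4e^{-\iota}$,
$$|p^\top\nabla^2U\,\nabla U|\le\sqrt{2\iota}\,L|\nabla U|,\qquad|\xi\cdot\nabla V|\le\sqrt{2\Lambda\iota}\,|\nabla V|\le\sqrt{2\Lambda\iota}\,(|\nabla U|+|\xi|).$$

It remains to bound $D=X\cdot\nabla U-\operatorname{div}X$ for $X=\nabla U$ and $X=\xi$. Fix $x$ and take $s=\pm1/(2\sqrt{\lambda Ld})$. Since $|s|\lambda\le1/2$, the map $q\mapsto q+sX$ is a diffeomorphism, and
$$\log\det(\mathrm{Id}+s\nabla X)\ge s\operatorname{div}X-s^2\lambda^2d .$$
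A change of variables yields
$$1=\mathbb E\big[e^{U(x,q)-U(x,q+sX)}\det(\mathrm{Id}+s\nabla X)\big]\ge\mathbb E\exp\big(-sD-s^2(L|X|^2/2+\lambda^2d)\big).$$
Apply Markov's inequality with both signs of $s$, and use the bound on $|X|^2$. This gives $|D|\le5\iota\sqrt{\lambda Ld}$ except with probability $3e^{-\iota}$. $\square$

**Lemma 4 (One step).** *Let $z=(x,q,p)\in\mathcal G$ and $0\le s\le\tau$. Write $z_s=I_s(z)=(x,q_s,p_s)$ and $G_s=\nabla U(x,q_s)$. Then:*

*(i) $H(z_s)-H(z)=O(\eta)$.*

*(ii) $H(z_\tau)-H(z)=\frac{\tau^2}8(\varphi(z_\tau)-\varphi(z))+O(\eta\tau)$.*

*(iii) $\dot q_s=p_s+O(\eta)$ and $\dot p_s=-G_s+\frac{s^2}4\nabla^2U(x,q_s)G_0+O(\eta)$.*

*Proof.* We have $q_s=q+sp-s^2G_0/2$ and $p_s=p-s(G_0+G_s)/2$. Since $\tau^2L\le1$, it follows that $|q_s-q|\le C\tau\sqrt{d\iota}$. Expanding the kinetic energy gives the standard identity (also used in [10])
$$H(z_s)-H(z)=\Big[U(x,q_s)-U(x,q)-\tfrac12(G_0+G_s)\cdot(q_s-q)\Big]+\frac{s^2}8\big(|G_s|^2-|G_0|^2\big).$$
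The bracket is a trapezoid-rule error, of size at most $L_H|q_s-q|^3/12=O(\eta\tau)$. Over the step, $\tau^2\operatorname{tr}\nabla^2U$ changes by at most $\tau^2dL_H|q_s-q|=O(\eta\tau)$. This proves (ii).

For (i), write $|G_s|^2-|G_0|^2=2G_0\cdot(G_s-G_0)+|G_s-G_0|^2$. We have $|G_s-G_0|\le L|q_s-q|$ and
$$G_s-G_0=\nabla^2U(x,q)(sp-s^2G_0/2)+O(L_H\tau^2d\iota).$$
By the definition of $\mathcal G$ and (14),
$$\tau^2\big||G_s|^2-|G_0|^2\big|\le C\big(\tau^3\iota L^{3/2}\sqrt d+\tau^4L^2d\iota+\tau^4L_H\sqrt L\,(d\iota)^{3/2}\big)=O(\eta).$$

For (iii), differentiation in $s$ gives
$$\dot q_s=p_s+\tfrac s2(G_s-G_0),\qquad\dot p_s=-G_s+\tfrac12\big(G_s-G_0-s\nabla^2U(x,q_s)\dot q_s\big).$$
The first correction is $O(\tau^2L\sqrt{d\iota})=O(\eta)$. For the second, use $G_s-G_0=\nabla^2U(x,q_s)(q_s-q)+O(L_H\tau^2d\iota)$ and $q_s-q-s\dot q_s=s^2G_0/2$. $\square$

**Lemma 5 (Accumulated energy error).** *Let $\eta$ be small enough, and fix any $\theta\in(0,\tau]$. There is an event $E$ with $\mathbb P(E^c)\le\zeta=CNe^{-\iota}$ on which $Z_0$ and all $Z_j^\pm$, $j\le N$, lie in $\mathcal G$, and $\sup_{t\le1}|W_t|\le C\eta$. Moreover, $\mathbb E[1_{E^c}e^{-W_t}]\le4\zeta$ for every $t\le1$.*

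*Proof.* Let $\psi=(\mathrm{Id}+Q_a)^{-1}(\varphi_11\{|\varphi_1|\le A\})$. Since $\mathrm{Id}+Q_a=(2-a)\mathrm{Id}+aQ$ and $a\le1/2$, a Neumann series gives $|\psi|\le A$. So the terms of $F_t(\psi)$ are bounded by $2A$ and have conditional variance at most $4aA^2$.

Freedman's inequality [20] states that a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\Sigma$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2\Sigma+2by))$. Take $b=2A$, $\Sigma=4nA^2$ and $y=8A\iota\sqrt n$. Using Lemma 1 for the reversed path, we obtain
$$\mathbb P(|F_{t_k}|>y)\le2e^{-\iota},\qquad\tilde{\mathbb P}_{t_k}(|B_{t_k}|>y)\le2e^{-\iota}.$$
Call ring $k$ *good* if $Z_k^\pm\in\mathcal G$ and $|F_{t_k}|,|B_{t_k}|\le y$. On $\{W_{t_k}\le1\}$ we have $\mathbb P\le e\,\tilde{\mathbb P}_{t_k}$. Lemmas 1 and 3 therefore give
$$\mathbb P(\text{ring }k\text{ is not good},\ W_{t_k}\le1)\le Ce^{-\iota}.\tag{18}$$

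Suppose that $Z_0\in\mathcal G$ and rings $1,\dots,k$ are good, and let $t_k\le t\le\min\{t_{k+1},1\}$. Apply Lemma 4(i) to the first and last segments, and Lemma 4(ii) to the others. Telescoping and (5) give
$$W_t=O(\eta)+\frac{\tau^2}8\big[\varphi(Z_k^+)-\varphi(Z_1^-)-(F_{t_k}-B_{t_k})\big].$$
This is $O(\eta)$ by (14), because $y\le C\iota^2\sqrt{L\Lambda dn}\le C\iota^2n\sqrt{Ld}$. For $t\le t_1$, Lemma 4(i) gives the same bound directly.

Let $E$ be the event that $Z_0\in\mathcal G$ and all $N$ rings are good. If $Z_0\in\mathcal G$, the first ring that is not good has $W_{t_k}\le C\eta\le1$. Lemma 3 and a sum of (18) over $k$ now bound $\mathbb P(E^c)$.

Finally,
$$\mathbb E[1_{E^c}e^{-W_t}]\le e\,\mathbb P(E^c)+\tilde{\mathbb P}_t(W_t<-1).$$
By Lemma 1, the last term is the probability that a path from $\mu$, with some phase in $(0,\tau]$, has energy error above one at time $t$. We have just bounded this by $\zeta$ for every phase. $\square$

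## S4 Proof of Theorem 3

In this section, constants may depend on $\pi$, $T$, $\tau$ and the proposals.

**Stationarity.** On $\{k_i>\Delta E\}$, the map $(x,\tilde x,k_i)\mapsto(\tilde x,x,k_i-\Delta E)$ is an involution that preserves the measure with density $\pi(x,q)Q_i(\tilde x|x)e^{-k_i}$. So, given the phases, the state and the energies keep their initial joint law. At a ring of site $i$, the states before and after the ring are distributed as one stationary step of $\hat Q_i$. The phases are uniform, so $(Z_t)$ is stationary and (9) holds.

**Necessity.** We have $\|f\circ\Phi_s-f\|\le s\|\nabla f\|$. Summing over segments and rings gives
$$\delta_*\le T\|\nabla f\|+\lceil T/\tau\rceil\sum_i\big(2\mathcal E_{\hat Q_i}(f)\big)^{1/2}.$$
Since $\mathcal E_{\bar P_T}(f)\le\delta_*^2/2$, a positive gap implies (3).

**Sufficiency.** Let $f\in L^2(\pi)$ and $t_0=\min\{T,\tau/2\}$. With positive probability no clock rings by time $t_0$, so
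$$\|f\circ\Phi_s-f\|\le C\delta_*\qquad(s\le t_0).\tag{19}$$
With positive probability only clock $i$ rings by time $t_0$. Conditioning on this event and using (19) gives $\mathcal E_{\hat Q_i}(f)\le C\delta_*^2$.

Define $\mathcal L_U$ like $\mathcal L$, with $U$ in place of $V$, and let each $g(x,\cdot)$ lie in $C_c^\infty$. Along the flow with $x$ fixed, $\dot v=Y-\mathcal L_Ug$. Integrate over $[0,t_0]$ and take the inner product with $f$. By (19), and (13) with $U$ in place of $V$,
$$|\langle f,\mathcal L_Ug\rangle|\le C\delta_*\big(\|\mathcal L_Ug\|+\|\nabla g\|\big).$$
By essential self-adjointness, this extends to the domain of $\mathcal L_U$.

Take $g=(\mathrm{Id}+\mathcal L_U)^{-1}f$. The left side is then $\|\nabla g\|^2+\|\mathcal L_Ug\|^2$, and $\mathcal L_Ug=f-g$. Hence $\|\nabla g\|+\|f-g\|\le C\delta_*$, and consequently $\mathcal E_{\hat Q_i}(g)\le C\delta_*^2$. Applying (3) to $g$ gives $\operatorname{Var}f\le C\delta_*^2$, and (9) gives the gap.

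**The last assertion.** Let $f_0=\mathbb E[f|x]$. The conditional Poincaré inequalities give $\|f-f_0\|\le C\|\nabla f\|$. Since $\Omega$ is finite and connected,
$$\operatorname{Var}f_0\le C\sum_i\mathcal E_{\hat Q_i}(f_0)\le C\sum_i\mathcal E_{\hat Q_i}(f)+C\|f-f_0\|^2 .$$
These two bounds imply (3). $\square$

## S5 Proofs of the propositions

### S5.1 Proof of Proposition 1

A function $f=f(q)$ does not jump at rings, so $\delta(t)\le t\|\nabla f\|$. Hence $\mathcal E_{\bar P_T}(f)\le T^2\|\nabla f\|^2/6$, which gives the first bound.

A function $f=f(x)$ changes only at rings. With $\psi=(\mathrm{Id}+Q)^{-1}f$, identity (5) gives $f(Z_t)-f(Z_0)=F_t(\psi)-B_t(\psi)$. The expected number of rings by time $t$ is $t/\tau$. By Lemma 1 and positivity of $Q$,
$$\|F_t\|^2=\|B_t\|^2=\frac t\tau\big\langle f,(\mathrm{Id}-Q)(\mathrm{Id}+Q)^{-1}f\big\rangle\le\frac t\tau\,\mathcal E_Q(f).$$
So $\delta(t)^2\le4(t/\tau)\mathcal E_Q(f)$, and integration gives $\mathcal E_{\bar P_T}(f)\le n\,\mathcal E_Q(f)$. $\square$

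### S5.2 Proof of Proposition 2

The $q$-chain of HwG has a reversible kernel $P$. Let $f=s(u)-1/2$, which has mean zero and is $\frac14$-Lipschitz. Fix $(h,k)$, put $t=hk$, and let $q\to q^*$ be a stationary transition made with discrete state $x$. Both $(x,q)$ and $(x,q^*)$ have law $\pi$, so
$$\|f(q^*)-f(q)\|\le2\,\|s(u)-x/J\|\le J^{-1/2}.\tag{20}$$

Suppose that $t\le J^{-1/2}$. The force $G=\partial_uU$ does not depend on $u'$ and is $L_1$-Lipschitz in $u$, where $L_1=1+J/4\le5J/4$. Integration by parts gives $\|G\|^2\le L_1$. With $p_0$ the initial momentum of $u$, the leapfrog iterates satisfy
$$u_j=u_0+jhp_0-h^2\Big(\tfrac j2G_0+\sum_{0<i<j}(j-i)G_i\Big).$$
So $D=\max_{j\le k}|u_j-u_0|$ obeys $D\le t|p_0|+\frac12t^2(|G_0|+L_1D)$. Since $t^2L_1\le5/4$, we get $\|D\|\le8t$, and therefore $\|f(q^*)-f(q)\|\le2t$.

Combined with (20), this gives $\frac12\|f(q^*)-f(q)\|^2\le t/\sqrt J$ for every $t$. Averaging over $(h,k)$ yields
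$$\mathcal E_P(f)\le2\,\mathbb E[k]/\sqrt{\kappa J}.$$

Start from $\nu=(1+f)\pi$. After $i$ iterations, $\chi^2\ge\langle f,P^if\rangle^2/\|f\|^2$. By reversibility, $\langle f,P^if\rangle\ge\|f\|^2-i\,\mathcal E_P(f)$. Put $c=\|f\|^2/4$. Then $\chi^2\le c$ forces $i\,\mathcal E_P(f)\ge\|f\|^2/2$, and hence $i\,\mathbb E[k]\ge c\sqrt{\kappa J}$. $\square$
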